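# The Limits of Small Generator Sets for Set Partitioning with Short Columns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klabjan computed optimal generator subadditive functions for set partitioning and observed that they have few generators. We ask what an algorithm can gain from the existence of such a function with at most $g$ generators. Unless FPT = W[1], two natural tasks are impossible in time $f(g)$ times a polynomial, even with at most three ones per column. One cannot find a generator function that beats the LP bound with at most $n^{1/(3g)}$ generators, where $n$ is the number of columns. Nor can one separate the packing inequalities with at most $g$ nonzero coefficients. Nevertheless, with at most $k$ ones per column, we compute in time $f(k,g)$ times a polynomial a bound that is at least as strong as all these inequalities together. It equals the optimal value whenever an optimal function with at most $g$ generators exists. Our $f$ is a tower of exponentials, so the algorithm is of theoretical interest only.

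## 1 Introduction

Subadditive functions play the role of dual vectors in integer programming, Johnson (1973). Klabjan (2007) introduced the *generator subadditive functions*, each of which is evaluated by solving a packing problem over a set of columns called its generators. The family contains an optimal subadditive function (OSF). Cheung and Moazzez (2016) extend it to mixed integer programs and use it for optimality certificates, and Angulo, Kocuk and Morán (2024) extend it to conic programs.

Klabjan (2004) computes a generator OSF for the set partitioning problem

$$z^{\mathrm{IP}}=\min\{cx : Ax=\mathbf 1,\ x\in\{0,1\}^n\}, \tag{1}$$

where $A$ is an $m\times n$ matrix with 0/1 coefficients. The functions he obtains have fewer than 300 generators, even on instances with more than 10,000 columns. Finding them can be slow, and he points to the selection of generators as the step to improve.

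How far can such an improvement go? Let $\gamma$ be the least number of generators of a generator OSF, and let $L$ be the input length. If $\gamma\le g$, then trying all generator sets takes time $L^{O(g)}$. We would like *fixed-parameter time*, that is, $f(g)L^{O(1)}$ for a computable function $f$. We answer the question for matrices with at most $k$ ones per column. The first two results hold already for $k=3$ and assume FPT $\ne$ W[1].

1. Small generator sets cannot be found in fixed-parameter time. This remains true if we allow $n^{1/(3g)}$ generators and ask only for some improvement over the LP bound (Theorem 1).
2. We could avoid the selection by adding all packing inequalities with at most $g$ nonzero coefficients. These cannot be separated in fixed-parameter time (Theorem 2).
3. Neither lower bound extends to the optimal value. In time $f(k,g)L^{O(1)}$ we find packing inequalities, possibly dense, whose bound is at least that of all the sparse ones together. If $\gamma\le g$, they give $z^{\mathrm{IP}}$ and a generator OSF (Theorems 3 and 4).

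Thus, for short columns, a small generator set makes the optimal value tractable although the set itself cannot be found. We are not aware of earlier results of this kind for generator functions.

Dey, Molinaro and Wang (2015) study the strength of sparse inequalities. The best known case in which a larger class of inequalities is easier to separate is that of the clique inequalities and the theta body, Grötschel, Lovász and Schrijver (1988). Gaspers et al. (2012) exhibit a similar effect in parameterized local search. Fellows, Szeider and Wrightson (2006) find small unsatisfiable subformulas in fixed-parameter time when both clause lengths and variable occurrences are bounded. Our rows may be arbitrarily long, and Theorem 2 rules out the analogue of their result.

Sections 2 and 3 contain the lower bounds and Section 4 the algorithm. The rest of the introduction gives the definitions and two known facts.

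### Generator Functions and Sparse Cuts

We assume that (1) is feasible, that $c$ is rational, and that no column $a_j$ is zero. Let $N=\{1,\dots,n\}$, let $R_j=\operatorname{supp}(a_j)$, and let $z^{\mathrm{LP}}$ be the value of the LP relaxation. A *packing* is a set of columns with pairwise disjoint supports. For $\alpha\in\mathbb R^m$ the generator set is $E(\alpha)=\{j:\alpha a_j>c_j\}$, and the generator function $F_\alpha$ has value

$$F_\alpha(\mathbf 1)=\alpha\mathbf 1-\max\Big\{\sum_{j\in\omega}(\alpha a_j-c_j):\ \omega\subseteq E(\alpha)\text{ a packing}\Big\}\le z^{\mathrm{IP}}.$$

It is an OSF if equality holds.

A *cut* is a linear inequality satisfied by the incidence vectors of all packings. It is *$g$-sparse* if at most $g$ variables have nonzero coefficients. A vector $x$ is *realizable on* $E\subseteq N$ if some random packing contains each $j\in E$ with probability $x_j$. Equivalently, there are sets $I_j\subseteq[0,1)$ of measure $x_j$, $j\in E$, such that columns with a common row receive disjoint sets. Thus $x$ satisfies all $g$-sparse cuts if and only if it is realizable on every set of at most $g$ columns. Let

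$$K_g=\{x\ge0:\ Ax=\mathbf 1,\ x\text{ satisfies all $g$-sparse cuts}\},\qquad z_g=\min\{cx:x\in K_g\}.$$

The following lemma is Lagrangian duality. Klabjan (2004) uses part (b) for clique inequalities.

**Lemma 1.**

*(a) If $x\ge0$, $Ax=\mathbf 1$, and $x$ is realizable on $E(\alpha)$, then $F_\alpha(\mathbf 1)\le cx$. In particular, $F_\alpha(\mathbf 1)\le z_g$ whenever $|E(\alpha)|\le g$.*

*(b) Suppose that the LP relaxation with finitely many cuts added has value $\ell$. Let $\alpha$ be the part of an optimal dual vector that corresponds to $Ax=\mathbf 1$. Then $F_\alpha(\mathbf 1)\ge\ell$, and every generator occurs in one of the cuts.*

*Proof.* For (a), we have $cx=\alpha\mathbf 1-(\alpha A-c)x\ge\alpha\mathbf 1-\sum_{j\in E(\alpha)}(\alpha a_j-c_j)x_j\ge F_\alpha(\mathbf 1)$.

For (b), add up the cuts with their dual multipliers. We get a cut $\pi x\le\pi_0$ with $\alpha A-c\le\pi$ and $\alpha\mathbf 1-\pi_0=\ell$. Both claims follow. □

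**Lemma 2.** *Suppose that an oracle, given a rational point of $\mathbb R^d$, either accepts it or returns an inequality of encoding length at most $\varphi$ that the point violates. In a number of steps and oracle calls polynomial in $d+\varphi$, we can find either an accepted point or an infeasible system of returned inequalities.*

*Proof.* The ellipsoid method decides in oracle-polynomial time whether a polyhedron of given facet complexity, presented by a separation oracle, is empty (Grötschel, Lovász and Schrijver (1988), Theorem 6.4.1). Run it with our oracle and stop if a point is accepted. If none is, the run is a valid run for the empty polyhedron, so it reports emptiness. It is also a valid run for the polyhedron defined by the returned inequalities, which is therefore empty. □

## 2 Selecting the Generator Set

In the $t$-SUM problem we are given $t$ lists of integers and ask whether one entry can be chosen from each list so that the sum is zero. The problem is W[1]-hard, Downey and Fellows (1995) and Abboud, Lewi and Williams (2014). Under the exponential time hypothesis (ETH) it cannot be solved in time $f(t)s^{o(t)}$ on inputs of length $s$, Pătraşcu and Williams (2010).

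Like Alekhnovich and Razborov (2008), we make small certificates correspond to small satisfying sets of a monotone condition. The use of hashing to create a gap follows Marx (2013) and Karthik, Laekhanukit and Manurangsi (2019).

**Theorem 1.** *Let $f$ and $h$ be computable functions. Consider instances of (1), given together with $g$, that have at most three ones per column, costs in $\{0,1\}$, $z^{\mathrm{LP}}<z^{\mathrm{IP}}$, and $\gamma\le g$. Unless FPT = W[1], no algorithm finds in time $f(g)L^{O(1)}$ a set of at most $h(g)\,n^{1/(3g)}$ columns that contains $E(\alpha)$ for some $\alpha$ with $F_\alpha(\mathbf 1)>z^{\mathrm{LP}}$. Under ETH, no algorithm does so in time $f(g)L^{o(g)}$.*

*Proof.* Take an instance of $t$-SUM of length $s$. We regard entries of different lists as distinct and call them items. Every sum of $t$ items has absolute value at most $2^s$, so a nonzero sum has at most $s$ prime divisors.

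Introduce a Boolean variable $u_a$ for each item $a$ and an output variable $o$. For each of the first $s^2$ primes $p$, introduce variables $w_{p,i,r}$ with $0\le i\le t$ and $r\in\mathbb Z_p$. Take the Horn clauses

$$w_{p,0,0},\qquad w_{p,i-1,r}\wedge u_a\Rightarrow w_{p,i,r+a}\quad(a\text{ in list }i),\qquad \bigwedge_p w_{p,t,0}\Rightarrow o. \tag{2}$$

For every item $a$ take also the *item clause* $u_a$. We encode the clauses as follows.

- A variable with $d\ge1$ occurrences receives rows $\rho_1,\dots,\rho_{2d}$ and columns $\{\rho_i,\rho_{i+1}\}$, with indices modulo $2d$. These columns are called true and false alternately.
- The $i$th occurrence of a variable receives a link row. We add this row to the $i$th false column if the occurrence is positive, and to the $i$th true column if it is negative.
- Each clause receives a clause row. Each occurrence receives two columns, one consisting of its link row and one consisting of its link row and its clause row.
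- Each item clause receives two further rows. The three pairs formed from these rows and the clause row are columns, called the *triangle* of the item.

One true column of $o$ has cost 1, and all other columns have cost 0. Every column has at most three ones. The primes are $O(s^3)$, so $n=O(s^6)$.

In an LP solution all true columns of a variable have a common value, which we call the value of the variable. Its false columns have the complementary value. The two columns of an occurrence therefore sum to the value of its literal. Hence the literals of each clause in (2) have total value at least 1. Conversely, a truth assignment extends to a 0/1 vector that covers all rows except those added for the clauses it violates, namely their clause rows and triangle rows. Setting all variables to true gives a partition of cost 1.

Suppose that $t$ items, one from each list, sum to zero. For each of them add the cut stating that its triangle columns sum to at most 1. The sum of the three triangle rows then forces $u_a=1$. The clauses (2) propagate the value 1 to $o$, so the LP with these cuts has value 1. By Lemma 1(b), $z^{\mathrm{IP}}=1$ and $\gamma\le 3t$.

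Next let $E\subseteq N$ be arbitrary, and let $X$ be the set of items whose triangles meet $E$. Set $u_a$ to true exactly for $a\in X$, and set any other variable to true only if (2) forces it. The violated clauses are the item clauses with $a\notin X$. Give their triangle columns the value $1/2$. We obtain an LP solution that is integral on $E$, and hence realizable on $E$. Its cost is 0 unless $o$ is forced. The choice $E=\emptyset$ shows that $z^{\mathrm{LP}}=0$.

If $E\supseteq E(\alpha)$ and $F_\alpha(\mathbf 1)>0$, then $o$ is forced, by Lemma 1(a). So each of the $s^2$ primes divides a sum of $t$ items of $X$, one from each list. If none of these sums is zero, then $|X|^t s\ge s^2$. Therefore

$$|E|<s^{1/t}\quad\text{implies that $X$ contains a solution of the $t$-SUM instance.}$$

Put $g=3t$. If $s$ exceeds a computable function of $t$, then $n\le s^7$ and $h(g)n^{1/(3g)}\le h(3t)s^{7/(9t)}<s^{1/t}$. Smaller instances are solved by enumeration. For the others, run the supposed algorithm for its allotted time. If it returns a set $E$ with $|E|<s^{1/t}$, test the fewer than $s$ choices from $X$. We find a solution exactly when one exists. Since $L=s^{O(1)}$ and $g=3t$, both claims follow. □

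## 3 Separating Sparse Cuts

By Lemma 1(a), $z_g=z^{\mathrm{IP}}$ if $\gamma\le g$, so it would suffice to optimize over $K_g$. If all positive entries of $x$ are at least a constant, each row contains a bounded number of them, and with short columns a violated sparse cut can be found by local enumeration. We now show that small entries make the problem hard. The counting step is the one used for small Hall sets by Gaspers et al. (2012).

**Theorem 2.** *Given $g$, a matrix $A$ with at most three ones per column, and a rational $x\ge0$ with $Ax=\mathbf 1$, it is W[1]-hard, with parameter $g$, to decide whether $x$ violates a $g$-sparse cut.*

*Proof.* We reduce from the W[1]-hard problem of finding a clique of size $t\ge3$ in a graph with $q$ edges, Downey and Fellows (1995). Put

$$g=2t+5\binom t2,\qquad \kappa=\frac{\binom t2-1}{t},\qquad \varepsilon=\frac1{4q+t}.$$

A vertex $u$ receives rows $o_u,r_{u1},r_{u2}$. An edge $e=uv$, with its ends in a fixed order, receives rows $e_{11},e_{12},e_{21},e_{22}$. For $i\in\{1,2\}$ the columns are as follows.

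| column | rows | value in $x$ |
|---|---|---|
| $h_{ui}$ | $o_u,\ r_{ui}$ | $(1-\kappa\varepsilon)/2$ |
| $d_{eui}$ | $r_{ui},\ e_{i1},\ e_{i2}$ | $\varepsilon$ |
| $d_{evi}$ | $r_{vi},\ e_{1i},\ e_{2i}$ | $\varepsilon$ |
| $b_e$ | $e_{11},\ e_{22}$ | $1-3\varepsilon$ |

Every row sum is at most 1. We add a unit column for each row to take up the slack.

Suppose that there is a $t$-clique, and let $E$ consist of the $g$ columns of the table that belong to its vertices and edges. Assume that a random packing realizes $x$ on $E$. Let $D_{eu}$ be the event that it contains both $d_{eu1}$ and $d_{eu2}$. The events that it contains $b_e$, some $d_{eui}$, or some $d_{evi}$ are pairwise disjoint. Their probabilities are $1-3\varepsilon$, $2\varepsilon-\Pr[D_{eu}]$ and $2\varepsilon-\Pr[D_{ev}]$. Hence

$$\Pr[D_{eu}]+\Pr[D_{ev}]\ge\varepsilon .$$

At a vertex $u$, the events $D_{eu}$ and the two events that $h_{ui}$ is chosen are pairwise disjoint. Hence $\sum_e\Pr[D_{eu}]\le\kappa\varepsilon$. Summing over the clique gives $\binom t2\le\kappa t$, a contradiction.

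Now suppose that there is no $t$-clique, and let $|E|\le g$. Call a vertex *full* if both its columns are in $E$. Call an edge *full* if its five columns are in $E$ and both its ends are full.

A set $Y$ of full edges with $s$ ends in total satisfies $|Y|\le\kappa s$. Indeed, if $s<t$, then $|Y|\le s(t-2)/2\le\kappa s$. If $s\ge t$, then $2s+5|Y|\le g$ gives $|Y|\le\binom t2$. Equality would force $s=t$ and a clique, so $|Y|\le\kappa t\le\kappa s$.

By the max-flow min-cut theorem there are $\lambda_{eu}\ge0$ with $\lambda_{eu}+\lambda_{ev}=1$ on full edges and $\sum_e\lambda_{eu}\le\kappa$ at full vertices. If an edge has all five columns in $E$ but is not full, put $\lambda_{eu}=1$ at one end $u$ that is not full. All remaining values are 0.

We assign subsets of $[0,1)$ to the columns of $E$. Give each edge $e$ its own interval of length $4\varepsilon$. Place its $d$-columns from $E$ in this interval so that columns at different ends are disjoint and two columns at the same end $u$ overlap in measure $\lambda_{eu}\varepsilon$. If $b_e\in E$, they occupy measure at most $3\varepsilon$, and $b_e$ fits in the rest of $[0,1)$.

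Fix a vertex $u$ and let $J_i$ be the set on which row $r_{ui}$ is still unused. Each $J_i$ has measure at least $1-q\varepsilon\ge1/2$, which suffices if $u$ is not full. If $u$ is full, then $J_1\cup J_2$ has measure at least $1-\kappa\varepsilon$. We can therefore give $h_{u1}$ and $h_{u2}$ disjoint subsets of $J_1$ and $J_2$ of the required measure. Finally, each unit column fits where its row is unused. Thus $x$ is realizable on $E$. □

By the equivalence of optimization and separation (Grötschel, Lovász and Schrijver (1988), Theorem 6.4.9), we cannot optimize over $K_g$ in fixed-parameter time either, unless FPT = W[1].

## 4 Matching the Bound of All Sparse Cuts

Theorem 2 no longer applies if we may answer with a dense cut.

**Theorem 3.** *There are a computable function $f$ and a deterministic algorithm with the following property. The input is $g\ge1$, a 0/1 matrix $A$ with at most $k$ ones per column, and a rational $x\ge0$ with $Ax\le\mathbf 1$. In time $f(k,g)L^{O(1)}$ the algorithm either confirms that $x$ satisfies all $g$-sparse cuts or returns a cut violated by $x$. The returned cut has encoding length at most $f(k,g)(m+n)^{O(1)}$.*

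In Section 3 the difficulty comes from a rare event on which many columns depend, namely that neither $h_{u1}$ nor $h_{u2}$ is chosen. A single packing, however, uses only a few of these columns. We exploit this in general. Either a valid inequality is violated, or each event under consideration has a bounded number of subevents that take a noticeable share of its probability. It turns out that only these have to be followed.

### 4.1 Tracking Events

Fix $x$. Let $\Omega$ be the set of packings and $\Omega_S$ the set of packings contained in $S$. A *pool* $\mathcal P$ is a family of sets of at most $g$ columns that contains all singletons and is closed under taking subsets. As in Sherali and Adams (1990), we introduce variables $p_S(\omega)$ for $S\in\mathcal P$ and $\omega\in\Omega_S$, subject to the linear constraints

$$\begin{aligned}
&p_S\text{ is a probability distribution on }\Omega_S && S\in\mathcal P, &&\text{(3a)}\\
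&p_{S'}\text{ is the image of }p_S\text{ under }\omega\mapsto\omega\cap S' && S'\subseteq S\in\mathcal P, &&\text{(3b)}\\
&p_{\{j\}}(\{j\})=x_j && j\in N. &&\text{(3c)}
\end{aligned}$$

A packing $\omega$ defines a solution $p^\omega$ of (3a) and (3b), in which $p^\omega_S$ is concentrated on $\omega\cap S$. An inequality is *valid* if all points $p^\omega$ satisfy it.

A *pattern* is a triple $P=(S_P,T_P,\Phi_P)$. Here $S_P$ is a set of at most $g$ columns, $T_P$ is a nonempty set of at most $kg$ rows, and $\Phi_P\subseteq\Omega$ is an event that depends only on $\omega\cap S_P$. We store the event as a subset of $\Omega_{S_P}$. Patterns are partially ordered by

$$Q\le P\iff S_Q\supseteq S_P,\quad T_Q\supseteq T_P,\quad \Phi_Q\subseteq\Phi_P .$$

At most

$$M=2^{\,g+kg+2^g}$$

patterns use only a given set of at most $g$ columns and a given set of at most $kg$ rows. In particular, at most $M$ patterns lie above any pattern.

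Let $p$ satisfy (3). If $S_P\in\mathcal P$, the *mass* $y(P)$ is the probability of $\Phi_P$ under $p_{S_P}$. It is linear in $p$. We say that $H$ is *heavy in* $P$ if $H\le P$ and $y(H)>y(P)/M$. To *split $Q$ by $H$* is to form

$$\begin{aligned}
Q\wedge H&=(S_Q\cup S_H,\ T_Q\cup T_H,\ \Phi_Q\cap\Phi_H),\\
Q\setminus H&=(S_Q\cup S_H,\ T_Q,\ \Phi_Q\setminus\Phi_H).
\end{aligned}$$

Note that $Q\setminus H$ does not inherit the rows of $H$. If $S_Q\cup S_H\in\mathcal P$, the two masses add up to $y(Q)$ by (3b).

Call column $j$ *large* if $x_j>1/g$ and *small* otherwise. Let $G$ be the graph on the rows in which two rows are adjacent if some large column contains both. Every row meets fewer than $g$ large columns, so all degrees in $G$ are less than $kg$. The *seeds* are the patterns

$$C_j=(\{j\},\ R_j,\ \{\omega:j\in\omega\}),\qquad B_T=(\emptyset,\ T,\ \Omega),$$

where $j\in N$ and $T$ ranges over the nonempty connected sets of $G$ with at most $kg$ rows. Their masses are $y(C_j)=x_j$ and $y(B_T)=1$.

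Put $b_0=1+(kg)^{2kg}$ and $b_{i+1}=4M^2b_i^2$. Algorithm 1 builds families of patterns $\mathcal T_0\subseteq\dots\subseteq\mathcal T_M$ and tests the inequalities

$$\sum_{Q\in\mathcal T_i,\ Q\le P}y(Q)\le b_i\,y(P)\qquad P\in\mathcal T_i. \tag{4}$$

> 1. If $p$ violates (3), return a violated inequality.
> 2. Let $\mathcal T_0$ be the set of seeds.
> 3. For $i=0,\dots,M-1$:
>    - (a) If $p$ violates (4), return a violated inequality.
>    - (b) Set $\mathcal T_{i+1}=\mathcal T_i$. Consider all $P,Q,H\in\mathcal T_i$ such that $Q\le P$, $H$ is heavy in $P$, $|S_Q\cup S_H|\le g$, and $|T_Q\cup T_H|\le kg$. If $S_Q\cup S_H\in\mathcal P$, add $Q\wedge H$ and $Q\setminus H$ to $\mathcal T_{i+1}$. Otherwise *request* the set $S_Q\cup S_H$.
> 4. Accept $p$ and output the requested sets.
>
> **Algorithm 1:** The tracking procedure

**Proposition 1.** *Every inequality returned in step 3(a) is valid. The number of patterns and requests is at most $f_1(k,g)(m+n)$ for a computable function $f_1$.*

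*Proof.* Say that $Q$ *holds at* $(v,\omega)$ if $v\in T_Q$ and $\omega\in\Phi_Q$. We show by induction that, whenever $\mathcal T_i$ is constructed,

$$\text{at most $b_i$ patterns of $\mathcal T_i$ hold at any pair }(v,\omega). \tag{5}$$

At most one seed $C_j$ holds at $(v,\omega)$, because $\omega$ is a packing. A connected set of at most $kg$ rows that contains $v$ is the vertex set of a walk of length $2kg$ from $v$, with pauses allowed. There are at most $(kg)^{2kg}$ such walks. This proves (5) for $i=0$.

Suppose that (5) holds for $i$ and that $p$ satisfies (4). Then at most $Mb_i$ patterns of $\mathcal T_i$ are heavy in any $P\in\mathcal T_i$, and none is if $y(P)=0$. Since at most $M$ patterns lie above $Q$, step 3(b) pairs each $Q$ with at most $M^2b_i$ patterns $H$.

Consider a new pattern that holds at $(v,\omega)$ and arises from splitting $Q$ by $H$. Then $\omega\in\Phi_Q$.

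*Case 1.* If $v\in T_Q$, then $Q$ holds at $(v,\omega)$. This accounts for at most $b_i\cdot2M^2b_i$ new patterns.

*Case 2.* If $v\notin T_Q$, then the new pattern is $Q\wedge H$ and $H$ holds at $(v,\omega)$. The sets $T_Q$ and $T_H$ have a common row $v'$, since both contain $T_P$, and $Q$ holds at $(v',\omega)$. There are at most $b_i$ choices of $H$, then $kg$ choices of $v'$, and then $b_i$ choices of $Q$.

Since $b_i+2M^2b_i^2+kgb_i^2\le b_{i+1}$, we obtain (5) for $i+1$.

Now evaluate (4) at $p^\omega$, keeping the family $\mathcal T_i$ fixed. If $\omega\notin\Phi_P$, both sides are 0. Otherwise choose $v\in T_P$. Every pattern that contributes to the left side holds at $(v,\omega)$, so validity follows from (5).

Finally, $|\mathcal T_0|\le n+mb_0$, and iteration $i$ creates at most $2M^2b_i|\mathcal T_i|$ patterns and requests. □

### 4.2 Constructing a Random Packing

The next proposition produces a distribution on $\Omega_E$ even though $E$ need not belong to the pool.

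**Proposition 2.** *Let $1\le|E|\le g$. If Algorithm 1 accepts $p$ without requesting a subset of $E$, then $x$ is realizable on $E$.*

*Proof.* Let $R=\bigcup_{j\in E}R_j$, so that $|R|\le kg$. Let $\mathcal U_0$ consist of the seeds $C_j$ with $j\in E$ and $B_T$ with $T\subseteq R$. Obtain $\mathcal U_{i+1}$ from $\mathcal U_i$ by step 3(b). All these patterns use only columns of $E$ and rows of $R$, so the size restrictions are always met. By induction $\mathcal U_i\subseteq\mathcal T_i$ for $i\le M$, and by assumption none of these splits is replaced by a request. Since $1\le|\mathcal U_i|\le M$, we have $\mathcal U_{i+1}=\mathcal U_i$ for some $i<M$. Call this family $\mathcal U$. For $P,Q,H\in\mathcal U$ we have

$$Q\le P\ \text{ and }\ H\text{ heavy in }P\quad\Longrightarrow\quad Q\wedge H,\ Q\setminus H\in\mathcal U. \tag{6}$$

From now on all patterns are in $\mathcal U$. Define weights recursively by $w(P)=y(P)-\sum_{Q<P}w(Q)$, so that

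$$y(P)=\sum_{Q\le P}w(Q). \tag{7}$$

*Claim. We have $w(P)\ge0$, and $w(P)=0$ if some $H\ne P$ is heavy in $P$.*

We use induction along the order. For every $Q<P$ the induction hypothesis and (7) give $0\le w(Q)\le y(Q)$. If no such $Q$ is heavy in $P$, then $\sum_{Q<P}w(Q)\le M\cdot y(P)/M$, and so $w(P)\ge0$.

Otherwise let $H<P$ be heavy in $P$. By (6), $H'=P\setminus H$ belongs to $\mathcal U$. Its mass is $y(P)-y(H)<y(P)$, so $H'<P$. Take any $Q<P$ with $w(Q)>0$. By (6), $Q\wedge H$ and $Q\setminus H$ belong to $\mathcal U$. One of them has mass at least $y(Q)/2>y(Q)/M$ and is therefore heavy in $Q$. By the induction hypothesis it equals $Q$.

If $Q\wedge H=Q$, then $Q\le H$. If $Q\setminus H=Q$, then $Q\le H'$. We cannot have both $Q\le H$ and $Q\le H'$, since then $\Phi_Q=\emptyset$ and $y(Q)=0$. Hence (7) gives

$$\sum_{Q<P}w(Q)=y(H)+y(H')=y(P),$$

and $w(P)=0$. This proves the claim.

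Call $Q$ an *atom* if $w(Q)>0$. By a *component* we mean the row set of a connected component of the subgraph of $G$ induced by $R$. We need two properties.

(i) *If $Q$ is an atom, then $T_Q$ is a union of components.* Let $v\in T_Q$ lie in the component $T$. Then $Q\le B_{\{v\}}$, and $B_T$ is heavy in $B_{\{v\}}$. By (6), $Q\wedge B_T\in\mathcal U$. This pattern has mass $y(Q)>0$, so it equals $Q$ by the claim. Thus $T\subseteq T_Q$.

(ii) *For every $Q\in\mathcal U$, either $T_Q$ lies in one component or $Q\le C_j$ for a small column $j\in E$.* This holds for the seeds, and it passes from $Q$ to $Q\setminus H$. For $Q\wedge H$ it is clear if $Q$ or $H$ lies below such a $C_j$. Otherwise $T_Q$ and $T_H$ each lie in one component, and it is the same one because both contain $T_P$.

Call an atom *wide* if it meets more than one component. By (ii) and (7), the wide atoms have total weight at most

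$$\sum_{j\in E,\ j\text{ small}}x_j\le1 .$$

Give them pairwise disjoint sets $I_Q\subseteq[0,1)$ of measure $w(Q)$. For a component $T$, equation (7) applied to $B_T$ says that the atoms with $T\subseteq T_Q$ have total weight 1. We can therefore give the atoms with $T_Q=T$ pairwise disjoint sets $I_Q$ of measure $w(Q)$ that avoid the sets of the wide atoms containing $T$. By (i), every atom now has a set, and distinct atoms with a common row have disjoint sets.

For $j\in E$, let $I_j$ be the union of the sets $I_Q$ over the atoms $Q\le C_j$. These atoms all contain the rows $R_j$, so $I_j$ has measure $x_j$ by (7). Suppose that distinct $j,j'\in E$ have a common row, and take atoms $Q\le C_j$ and $Q'\le C_{j'}$. They are distinct, because no packing contains both $j$ and $j'$. They have a common row, so $I_Q\cap I_{Q'}=\emptyset$. Hence $I_j\cap I_{j'}=\emptyset$, and $x$ is realizable on $E$. □

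### 4.3 Computing the Bound

We enlarge the pool in rounds. As in Clarkson (1995), progress is measured against a small set that the algorithm does not know.

*Proof of Theorem 3.* Start with the pool consisting of the empty set and the singletons, and perform $2^g$ rounds. In each round apply Lemma 2 with Algorithm 1 as the oracle. If a point is accepted, add the sets requested for this point, and their subsets, to the pool.

By Proposition 1, the pool never has more than $1+n+4^gf_1(k,g)(m+n)$ members, and each contributes at most $2^g$ variables. The inequalities (4) have integer coefficients of absolute value at most $b_M+f_1(k,g)(m+n)$. Thus all rounds together take time $f(k,g)L^{O(1)}$.

Suppose that every round ends with an accepted point, and let $1\le|E|\le g$. A round that requests a subset of $E$ adds a new subset of $E$ to the pool. Fewer than $2^g$ subsets are missing at the start, so some round requests none. By Proposition 2, $x$ is realizable on $E$. The vector $x$ is the same in all rounds, so it satisfies all $g$-sparse cuts.

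Suppose instead that some round ends with an infeasible system. Delete the inequalities that come from (3c), and write the rest as $D\xi+D'p'\le\beta$. Here $\xi_j=p_{\{j\}}(\{j\})$, and $p'$ consists of the other variables. These inequalities are valid, and they have no solution with $\xi=x$. By the Farkas lemma, the LP

$$\max\{u(Dx-\beta):\ uD'=0,\ u\mathbf 1=1,\ u\ge0\}$$

has a positive value. For an optimal vertex $u$, the inequality $uD\xi\le u\beta$ is a cut that $x$ violates. The number of nonzero entries of $u$ is at most the number of variables in $p'$ plus one. Our bounds on $D$, $D'$ and $\beta$ do not depend on $x$, so Cramer's rule gives the stated encoding length. □

**Theorem 4.** *Given $g\ge1$ and a feasible instance of (1) with at most $k$ ones per column, we can compute in time $f(k,g)L^{O(1)}$, for a computable $f$, a number $\ell$ and a vector $\alpha^*$ such that*

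$$\sup_{|E(\alpha)|\le g}F_\alpha(\mathbf 1)\ \le\ z_g\ \le\ \ell\ \le\ F_{\alpha^*}(\mathbf 1)\ \le\ z^{\mathrm{IP}}.$$

*In particular, if $\gamma\le g$, then $\ell=z^{\mathrm{IP}}$ and $F_{\alpha^*}$ is a generator OSF.*

*Proof.* For a rational $\zeta$, use the oracle that first checks $x\ge0$, $Ax=\mathbf 1$ and $cx\le\zeta$, and then applies Theorem 3. Lemma 2 gives one of two outcomes. Either a point of $K_g$ shows that $z_g\le\zeta$, or we obtain cuts with which the LP relaxation has value greater than $\zeta$.

The polytope $K_g$ is described by inequalities of polynomial encoding length, since those of 0/1 polytopes suffice. The cuts from Theorem 3 also have bounded length. We can therefore compute $\eta>0$, with $\log(1/\eta)\le f(k,g)L^{O(1)}$, such that the LP value obtained with any set of these cuts either equals $z_g$ or differs from it by at least $\eta$.

Start with $\zeta^-=-\|c\|_1-1$, $\zeta^+=\|c\|_1$, and no cuts. Repeatedly test the midpoint. It replaces $\zeta^+$ after the first outcome. After the second it replaces $\zeta^-$, and we keep the cuts. Stop when $\zeta^+-\zeta^-<\eta$, and let $\ell$ be the value of the LP relaxation with the cuts kept. Then $\ell>\zeta^-$ and $z_g\le\zeta^+$, so $\ell\ge z_g$. Lemma 1(b) supplies $\alpha^*$, and Lemma 1(a) gives the first inequality. □

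Theorem 4 cannot be strengthened in any of three ways, even for $k=3$. Unless FPT = W[1], we cannot require $F_{\alpha^*}$ to have at most $h(g)n^{1/(3g)}$ generators (Theorem 1), and we cannot require an optimal point of $K_g$ (Theorem 2). Unless P = NP, we cannot require an optimal partition, since exact cover by 3-sets with $c=0$ has $\gamma=0$.

The proof gives a function $f$ bounded by a tower of four exponentials in $O(kg)$. We do not settle how far $f$ can be reduced, or whether the bound on the column length can be dropped.
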